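# Deletions Can Erase the Space Savings of Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

When a small function describes a set of $n$ keys, a learned Bloom filter can use far fewer than the $n\log_2(1/\epsilon)$ bits that a standard filter needs for false positive rate $\epsilon$. We ask whether this saving survives when the set changes and no copy of the keys is kept. We take $\epsilon$ constant and queries uniform. We consider update sequences in which, at every moment, some function from a known class of $n^\beta$-bit functions accepts all but $n^{1-c}$ of the keys and only a small constant fraction of the universe. Our results are: (1) for all $\beta,\delta>0$ there are $c>0$ and a class for which every data structure needs $(1-\delta)\,n\log_2(1/\epsilon)$ bits in the worst case, even if it is always handed such a function for free; (2) for the same class, with $\beta\le 1/2$ and running time ignored, $n^{1-\Omega(1)}$ bits suffice if keys are never deleted or are deleted oldest first. The lower bound is unconditional and assumes nothing about how the structure works. It uses a pseudorandom generator for joint entropies.

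## 1 Introduction

The learned Bloom filter of Kraska et al. [9] represents a set by a learned function together with a backup filter for the keys that the function misses. Mitzenmacher [14] gave a model for this structure and observed that it could be very effective if the size of the function grows sublinearly with the set. He also noted two limitations. There is no natural way to delete a key, and learning a new function after many updates requires access to the keys.

One might expect a better design to remove these limitations. Standard Bloom filters cannot delete either, yet other filters support deletions with only $O(1)$ bits per key above the static optimum. So suppose a changing set has a very small learned Bloom filter at every moment. Can some small data structure follow the set through its changes?

We show that in general none can. Specifically, we:

1. give a model for learned filters under updates that places no restriction on their design;
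2. prove that arbitrary deletions can force the space back up to the classical $n\log_2(1/\epsilon)$ bits, within any constant relative error, although every intermediate set has a learned Bloom filter of $n^{1-\Omega(1)}$ bits;
3. show that under the same promise $n^{1-\Omega(1)}$ bits suffice for insertions and oldest-first deletions.

The usual concerns about learned filters play no part in the lower bound. The query distribution stays uniform over the non-keys, and the updates do not depend on the filter's random choices. Training is free, since we supply an accurate function at all times, and that function changes only a constant number of times. The obstacle is that the filter cannot tell which of its old keys the new function has missed.

The main difficulty is that the function must be much *smaller* than the filter. A filter that knows the class in advance can store statistics about all of its members at once, and it sees every deleted key in full. Our argument has to rule out every use of this information.

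## 2 Review: Bloom Filters and Learned Bloom Filters

### 2.1 Definition of the Data Structures

A filter for a set $\mathcal K\subseteq U$, such as a Bloom filter [5], accepts every key and accepts a non-key with probability at most $\epsilon$. A learned Bloom filter consists of a function $f$ and a backup filter holding the keys that $f$ rejects. It accepts a query if either part does.

We absorb the threshold of [14] into $f$ and identify $f$ with the set it accepts. The *density* of a set $A\subseteq U$ is $|A|/|U|$. Suppose $f$ takes $\zeta$ bits, has density at most $\epsilon/4$, and misses $z$ keys, and suppose at most half of $U$ consists of keys. Then $\zeta+O(z\log(1/\epsilon))$ bits give false positive rate $\epsilon$ on uniform queries.

### 2.2 Known Bounds and Limitations

For arbitrary sets in a large universe, about $n\log_2(1/\epsilon)$ bits are necessary. A multiset of fingerprints supports insertions and deletions with $O(n)$ more bits [6]. Lovett and Porat [13] and Kuszmaul and Walzer [11] showed that updates force an additive overhead. Kuszmaul, Liang, and Zhou [10] proved the sharp bound $n\log_2(1/\epsilon)+n\log_2e-o(n)$ for $\epsilon=o(1)$. These results concern unstructured sets, whose static cost is already $n\log_2(1/\epsilon)$. They say nothing about sets that a small function describes.

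For learned filters, sandwiching [14] and partitioning [17] optimize the use of a fixed function. Daisy Bloom filters [3] support insertions from a fixed known distribution, and come with a lower bound in terms of that distribution. Designs for insertion streams appear in [4, 12]. If $f$ never changes, deletions need only a backup filter that supports them. We know of no earlier lower bound that separates static learned filters from learned filters with deletions by more than a constant number of bits per key.

## 3 Learned Bloom Filters with Updates

### 3.1 Definition of the Problem

Fix a universe $U$ and a class $\mathcal F$ of functions, each described by $\zeta$ bits.

**Definition 1.** Given $\rho_0$ and $z$, a function *fits* $\mathcal K$ if it has density at most $\rho_0$ and rejects at most $z$ keys of $\mathcal K$. A sequence of insertions of non-keys and deletions of keys, starting from the empty set, is *$(n,\rho_0,z)$-learnable* if at every moment $|\mathcal K|\le n$ and some $f\in\mathcal F$ fits $\mathcal K$.

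**Definition 2.** An *$s$-bit filter* keeps $s$ bits between operations and has a free random tape and unlimited computation. It is supplied with a function that fits the current set, and it may read this function and all earlier ones for free. It has *error* $(\epsilon,\phi)$ if the following hold at the end of every learnable sequence, for every choice of fitting functions, both fixed in advance:

- a uniform non-key is accepted with probability at most $\epsilon$;
- each key is rejected with probability at most $\phi$.

The usual case is $\phi=0$. A structure that ignores the supplied functions and trains its own is a special case. Nothing is required on sequences that are not learnable.

### 3.2 The Cost of Deletions

Write $\mathrm{KL}(a\,\|\,b)=a\log_2\frac ab+(1-a)\log_2\frac{1-a}{1-b}$.

**Theorem 3.** *Fix $\epsilon,\rho_0,\beta,\delta\in(0,1)$ and $0\le\phi<1-\epsilon$, and let $c=1/(5\lceil 3/\beta\rceil^2)$. For all large $n$ there are a universe with $4n\le|U|=O(n)$ and a class with $\zeta\le n^\beta$ such that every $s$-bit filter with error $(\epsilon,\phi)$ on $(n,\rho_0,n^{1-c})$-learnable sequences of length $O(n)$ has*
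$$s\ \ge\ (1-\delta)\,n\,\mathrm{KL}(1-\phi\,\|\,\epsilon).$$
*In particular, without false negatives, $s\ge(1-\delta)\,n\log_2(1/\epsilon)$.*

The quantity $\mathrm{KL}(1-\phi\,\|\,\epsilon)$ is the optimal cost per key for a static *unstructured* set with these errors [8]. The theorem remains true for any larger class, since enlarging the class only adds learnable sequences.

An example gives the idea. Divide the universe into many regions. In each region in turn, insert a batch of random keys. Then reveal a sparse subset $R$ of the region and delete the keys outside $R$, except for a few outliers. The revealed sets and the current region together form a function that fits.

A fingerprint filter would now like to discard the fingerprints of the keys in $R$, but it does not know which fingerprints these are. Sections 4 to 6 show that every filter pays the same price, for a choice of $R$ with a short description.

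### 3.3 Insertions and Oldest-First Deletions

We first show that a changing function is not by itself the problem.

**Theorem 4.** *Let $|U|\ge4n$, $\rho_0\le\epsilon/8$, $z\ge1$, and let $L\le n$ be a positive integer. For every class, there is a deterministic filter with error $(\epsilon,0)$ on those learnable sequences in which each deletion removes the oldest key. It ignores the supplied functions and uses*
$$O\big((n/L+Lz/\epsilon)\log|U|+L^2\zeta/\epsilon\big)\ \text{bits}.$$

With the parameters of Theorem 3, $\rho_0\le\epsilon/8$, $\beta\le1/2$, and $L=\lceil n^{c/2}\rceil$, this is $O(n^{1-c/2}\log n)$ bits.

**Proof.** Keep new keys in a buffer. When it holds a batch $T$ of $\lceil n/L\rceil$ keys, set $I=U$, and replace $I$ by $I\cap f$ as long as some $f\in\mathcal F$ satisfies
$$\frac{|I\setminus f|}{|U|}\ \ge\ \frac{\epsilon}{8L}+\frac{\epsilon}{8z}\,|T\cap(I\setminus f)|.$$
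The removed sets are disjoint, so there are at most $8L/\epsilon$ rounds, and at the end $|T\setminus I|\le8z/\epsilon$. Store the chosen functions, the keys of $T\setminus I$, and a counter, and empty the buffer.

A deletion decrements the counter of the oldest batch, if there is one, and removes any explicit copy of the key. A batch is dropped when its counter reaches zero. We accept the explicit keys and every stored set $I$. At most $L$ batches are intact and at most one is partly deleted, which gives the space bound.

Let $f$ fit the current set. By the stopping rule, the sets $I\setminus f$ of the intact batches have total density at most $\epsilon/4$. The union of their sets $I$ therefore has density at most $3\epsilon/8$. The same bound holds for the partly deleted batch, using a function that fit when that batch was formed. At least $3/4$ of the universe consists of non-keys, so the false positive rate is at most $\epsilon$. ∎

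## 4 Small Functions That Look Random

From here on, entropies are in nats.

### 4.1 A Generator for Joint Entropies

Fix a distribution on a finite set of *actions*, and integers $\ell\ge2$ and $q$ with $\ell^2\mid q$. The generator of depth $i$ outputs an action $\sigma(t)$ for each *slot* $t\in[q]^i$.

At depth $0$ it samples one action. At depth $i$ it splits $[q]$ uniformly at random into $\ell^2$ equal groups, and runs the generator of depth $i-1$ independently once for each group. For each $u\in[q]$, the *block* $\{u\}\times[q]^{i-1}$ receives the string of the group containing $u$. Each $\sigma(t)$ has the given distribution.

Recursive reuse of a few random strings appears in generators for combinatorial rectangles [7]. Our analysis uses the pinning idea of [15, 16], that conditioning on a few random variables removes most correlations among the rest.

**Lemma 5.** *Let $W$ and $Z_{t,a}$, for slots $t$ and actions $a$, be finite random variables with any joint distribution. Suppose each row $(Z_{t,a})_a$ has entropy at most $h$. Put $H_\sigma=H(W,(Z_{t,\sigma(t)})_t)$. The means of $H_\sigma$ under the generator of depth $i$ and under independent actions differ by at most $3ihq^i/\ell$.*

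**Proof.** The case $i=0$ is trivial. For $i\ge1$, first replace the strings of the groups, one at a time, by strings of independent actions. Merging corresponding rows across the blocks of a group gives $q^{i-1}$ rows of entropy at most $hq/\ell^2$. By induction, these replacements change the mean by at most $3(i-1)hq^i/\ell$ in total.

It remains to pass from one string per group to one string per block. Reserve $\ell$ of the groups, and let $Q_j$ consist of all rows in the first $j$ reserved groups. Let $H^{(j)}$ be the joint entropy of $W$, $Q_j$, and the selected entries of the unreserved groups. Then $|H^{(j)}-H_\sigma|\le hq^i/\ell$. So it suffices to show that the mean of $H^{(j)}$, for $j$ uniform in $\{0,\dots,\ell-1\}$, changes by at most $hq^i/\ell$.

Switch one unreserved group $\Gamma$ at a time. Let $W'$ consist of $W$ and the selected entries of the other unreserved groups. Write $Z_u$ for all rows of block $u$, and $Z_u^\sigma$ for its selected entries. The entropy of the selected entries of $\Gamma$ given $(W',Q_j)$ is at most $\sum_{u\in\Gamma}H(Z_u^\sigma\mid W',Q_j)$. It falls short of this sum by at most
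$$\sum_{u\in\Gamma}I(Z_u;Z_{\Gamma\setminus u}\mid W',Q_j).$$
The switch does not change the mean of the first sum.

For the second sum, take $u$ uniform in $\Gamma$. Condition on $u$, the other unreserved groups, and the first $j$ reserved groups. Then $\Gamma\setminus u$ and reserved group $j+1$ are each uniform subsets of the remaining blocks, and the latter is larger. Hence
$$\mathbf E\,I(Z_u;Z_{\Gamma\setminus u}\mid W',Q_j)\le\mathbf E\,I(Z_u;Q_{j+1}\mid W',Q_j).$$
By the chain rule, the right sides sum over $j$ to at most $hq^{i-1}$. Averaging over $j$ and summing over all blocks gives $hq^i/\ell$. ∎

### 4.2 The Function for One Batch

Fix constants $\rho,\theta\in(0,1/2]$ and a depth $d$. Let $\Sigma$ be a large alphabet, and set
$$w=\ln|\Sigma|,\qquad\omega=e^{-w},\qquad\eta=\omega^3,\qquad J=\lceil\ln(1/\theta)/\eta\rceil,$$
$$q=\ell^{2d},\qquad m=q^d,\qquad\gamma=\ell^{-1/2}=m^{-1/(4d^2)}.$$
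We always take $\ell$ sufficiently large in terms of $w$. In particular, $\gamma\le\eta$. A *$p$-subset* of a set contains each element independently with probability $p$.

A *schedule* consists of $J$ rounds of two steps each. Every step uses an independent output of the generator of depth $d$ on the $m$ slots.

- In an *opening step*, the action is "open" with probability $\theta\eta$, and otherwise "wait".
- In a *thinning step*, with probability $\eta$ the action is a $\rho$-subset of $\Sigma$, and otherwise it is "wait".

A slot is *live* until its first action other than "wait". If that action is "open", the slot is *opened* and $R_t=\Sigma$. If it is a subset, the slot is *thinned* and $R_t$ is that subset. A slot still live at the end has $R_t=\emptyset$.

Let $\pi_o$ and $\pi$ be the probabilities that a slot is opened and thinned, respectively. Then $\pi_o\le\theta$ and $\pi\ge1-2\theta$. Given that $t$ is thinned, $R_t$ is a $\rho$-subset.

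One generator output is a decision tree on the $d$ digits of $t$, with $O(q)$ nodes of $O(q\log q)$ bits each. For fixed $w$, a schedule therefore takes $O(m^{2/d}\log m)$ bits.

## 5 Analyzing One Batch

Let $X$ be uniform on $\Sigma^m$, so that slot $t$ holds the key $(t,X_t)$. Let $M$, the memory after the insertions, be a function of $X$ with $H(M)\le C_0m$ for a constant $C_0$. Independently draw a schedule and a $\gamma$-subset $O$ of *outlier* slots. The key in slot $t$ is deleted if $X_t\notin R_t$ and $t\notin O$.

Let $A_t\subseteq\Sigma$ be the values eventually accepted in slot $t$. It may be any function of $M$, the schedule, the deleted keys, and independent randomness. Let $A_t^*$ be the set that results if $t$ is added to $O$.

As in other lower bounds for filters with updates [10, 13], we use the fact that a filter must accept whatever might be a key. We replace the survivor in each thinned slot with $X_t\in R_t$ by a *stand-in* $Y_t$, a value that an outlier in that slot might have had. Define the *record* $\xi$ by
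$$\xi_t=\begin{cases}(0,X_t)&\text{if }X_t\notin R_t,\\(1,Y_t)&\text{if }X_t\in R_t\text{ and }t\text{ is thinned}.\end{cases}$$
Opened slots have no entry.

**Theorem 6.** *There is an environment $\Omega$, consisting of the schedule and further independent random sets, and there are stand-ins generated from $X$, $\Omega$, and fresh randomness, such that*

*(i)* $\ H(\xi\mid\Omega)/m\ \ge\ (1-\pi_o)w+\pi\rho\ln(1/\rho)-o(1)$;

*(ii) for a uniform slot $t$,*
$$\Pr(t\text{ thinned},\,X_t\in R_t,\,Y_t\notin A_t)\ \le\ \rho\Pr(X_t\notin A_t^*)+o(1).$$

*Here $o(1)$ tends to zero as $w\to\infty$, uniformly in $M$ and the sets $A_t$.*

Part (i) says that the stand-ins have almost the entropy of independent uniform values from all of $\Sigma$, even given the deleted keys. Part (ii) says that the filter must accept them as it accepts keys.

In this section, implicit constants depend only on $\rho,\theta,C_0$ unless stated otherwise. We write $\mathrm{negl}$ for any quantity that is exponentially small in $w$. Such a quantity remains so after taking a fixed root or multiplying by a power of $w$.

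### 5.1 Replacing a Single Key

For this subsection, let $X\in\Sigma$ be a single value, jointly distributed with a *context* $C$. Let $\mu$ be the law of $X$ given $C$, and let $R$ be an independent $\rho$-subset of $\Sigma$.

We would like to draw the stand-in from $\mu$, but large atoms of $\mu$ need separate treatment. Put $\alpha=\theta/6$ and
$$\kappa(v)=\frac{(ve^{w/2})^\alpha}{1+(ve^{w/2})^\alpha},\qquad\mu_H(y)=\kappa(\mu(y))\mu(y),\qquad\mu_L=\mu-\mu_H,$$
$$\psi(y)=\mu_H(y)\mathbf 1[y\in R]+\rho\,\mu_L(y).$$
A *stand-in drawn from $C$* is a fresh sample $Y$ from $\psi/\psi(\Sigma)$. Let $\xi=(0,X)$ if $X\notin R$, and $\xi=(1,Y)$ otherwise.

We have $\mu_L(y)\le e^{-\alpha w/2}$ and $\mu(R)-\psi(\Sigma)=\sum_y\mu_L(y)(\mathbf 1[y\in R]-\rho)$. Bounding the variance gives
$$\mathbf E\,|\mu(R)-\psi(\Sigma)|\le e^{-\alpha w/4}.\tag{1}$$

Put $\chi=\mathbf E\,\mu_H(\Sigma)$. For any function $C'$ of $C$, put
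$$\Delta(C')=H(\xi\mid C',R)-H(X\mid C').$$

**Lemma 7.**

*(a)* $\Delta(C')\le\Delta(C)+3\alpha I(X;C\mid C')+\mathrm{negl}$.

*(b)* $\Delta(C')\ge(1-\chi)\rho\ln(1/\rho)-\mathrm{negl}$.

*(c)* $\chi\le4(w-H(X\mid C)+1)/w+\mathrm{negl}$.

*(d) Stand-ins $Y_1,Y_2$ drawn from two contexts, with conditional laws $\mu_1,\mu_2$ and the same independent $R$, can be coupled so that*
$$\Pr(X\in R,\ Y_1\ne Y_2)\le2\big(\mathbf E\|\mu_1-\mu_2\|_1\big)^{1/2}+\mathrm{negl}.$$

**Proof.** Consider the following ideal experiment. Draw $(C,X)$, a flag $F$ that is $1$ with probability $\kappa(\mu(X))$, and an independent coin $Z$ that is $1$ with probability $\rho$. Set $\xi=(Z,X)$. Draw a $\rho$-subset $R$ conditioned on $X\notin R$ if $Z=0$, conditioned on $X\in R$ if $Z=F=1$, and unconditioned otherwise.

Given $C$, the ideal probability of $(R,(0,x))$ is the same as the real one. The ideal probability of $(R,(1,y))$ is $\psi(y)$ times the prior probability of $R$, and the real one has the extra factor $\mu(R)/\psi(\Sigma)$. By (1), the two laws of $(C,R,\xi)$ are at negligible total variation distance.

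Laws at distance $a$ give conditional entropies of $\xi$ that differ by $O(aw+\sqrt a)$, whatever the conditioning variable [1]. We may therefore prove (a) and (b) in the ideal experiment.

For (a), $C\to(X,F)\to(\xi,R)$ is a Markov chain, so
$$I(\xi;C\mid C',R)\le I(X;C\mid C')+I(F;C\mid X,C').$$
Let $\mu'$ be the law of $X$ given $C'$, and let $u=\ln(\mu(X)/\mu'(X))$. The last term is at most the mean divergence between coins of biases $\kappa(\mu(X))$ and $\kappa(\mu'(X))$. Their log-odds differ by $\alpha u$, so this divergence is at most
$$\min(\alpha^2u^2/8,\ \alpha|u|)\le3\alpha(u+e^{-u}-1).$$
Since $\mathbf Eu=I(X;C\mid C')$ and $\mathbf Ee^{-u}\le1$, part (a) follows.

For (b), we have $H(\xi\mid C',R)=H(Z)+H(X\mid C')-I(\xi;R\mid C')$. The last term is at most the mean divergence of the law of $R$ given $(\xi,F,C)$ from its prior. This equals
$$(1-\rho)\ln\frac1{1-\rho}+\rho\chi\ln\frac1\rho,$$
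which gives (b).

For (c), the variable $\ln(e^w\mu(X))$ has mean $w-H(X\mid C)$, and its negative part has mean at most $1$. So it exceeds $w/4$ with probability at most $4(w-H(X\mid C)+1)/w$. When it does not, $\kappa(\mu(X))\le e^{-\alpha w/4}$.

For (d), both $v\kappa(v)$ and $v-v\kappa(v)$ are nondecreasing, so $\|\psi_1-\psi_2\|_1\le\|\mu_1-\mu_2\|_1$. A maximal coupling fails with probability at most $\|\mu_1-\mu_2\|_1/\psi_1(\Sigma)$. By (1), for every $a>0$,
$$\Pr(X\in R,\ \psi_1(\Sigma)<a)\le a+\mathrm{negl}.$$
The probability in (d) is thus at most $a+\mathbf E\|\mu_1-\mu_2\|_1/a+\mathrm{negl}$, and we optimize over $a$. ∎

### 5.2 The Replacement Process

Stand-ins drawn all at once can be strongly correlated. For a fingerprint filter, many would share a fingerprint. We therefore draw them a few at a time, following the schedule, and let later ones depend on earlier ones.

At a given time, let $\Lambda$ be the set of live slots and $B$ the record of the slots thinned so far. We condition on the environment so far, which fixes $\Lambda$ and the joint law of $(M,B,X_\Lambda)$. For $S\subseteq\Lambda$ and $t\in\Lambda$, define the context
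$$C_t^S=(M,B,X_{\Lambda\setminus(S\cup\{t\})}).$$

An opening step just removes slots from $\Lambda$. At a thinning step we add a fresh $\eta$-subset $P$ of the slots to the environment. For every live $t$ and every possible set $R\subseteq\Sigma$, we independently draw a stand-in from $C_t^P$. Let $G$ be the set of slots thinned in this step. For $t\in G$ we take the stand-in for $R=R_t$, append $\xi_t$ to $B$, and remove $t$ from $\Lambda$.

*All entropies below are conditioned on the random subsets and actions involved, and averaged over them.* For a $p$-subset $S$ of $\Lambda$, define
$$g(p)=\frac1mH(M,B,X_{\Lambda\setminus S}),\qquad k(p)=\frac1m\sum_{t\in\Lambda}H(X_t\mid C_t^S).$$
Define $g_0$ and $k_0$ in the same way with $M$ omitted. The functions $k$ and $k_0$ are nondecreasing with values in $[0,w]$. Differentiating gives $g'=-k$ and $g_0'=-k_0$, as in the area theorem of coding theory [2].

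A bar denotes the average over $p$ uniform in $[\omega,2\omega]$. By monotonicity, for both $k$ and $k_0$,
$$\text{moving the argument by at most }2\omega^2\text{ changes the average by at most }4\omega w=\mathrm{negl}.\tag{2}$$

Let $k_*=(g(0)-g(\gamma))/\gamma$, so that $k_*\le k(p)$ for $p\ge\gamma$. We track
$$N=\bar k-k_*,\qquad D=w|\Lambda|/m-k_*,\qquad\Phi=g(0)-\bar g.$$
All three are nonnegative, and $\Phi\le2\omega w$. The quantity $N$ measures how much it matters that a few keys are hidden from a context. The quantity $D$ measures how much a context reveals about a key. Put
$$\mathrm{err}=(D+1)/w+wN^{1/8}.$$

**Changing contexts.** Let $S_1$, $S_2$, and $S_1\cup S_2$ be $p_1$-, $p_2$-, and $p_3$-subsets, with $p_1,p_2\ge\gamma$. Take the divergence of the law of $X_t$ given $C_t^{S_i}$ from its law given $C_t^{S_1\cup S_2}$. The means of these divergences sum over $t$ to $m(k(p_3)-k(p_i))\le m(k(p_3)-k_*)$.

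Suppose $p_3\le p+2\eta$, and average over $p\in[\omega,2\omega]$. Pinsker's inequality, Lemma 7(d), Jensen's inequality, and (2) give a coupling of the stand-ins drawn from $C_t^{S_1}$ and $C_t^{S_2}$ with
$$\frac1m\sum_{t\in\Lambda}\Pr(X_t\in R\text{ and the stand-ins differ})\le O(N^{1/4})+\mathrm{negl}.\tag{3}$$

**Independent actions.** A tilde denotes a quantity after the current step. For fixed $S$ and $P$, the entropies defining $\tilde g(p)$ and $\tilde g_0(p)$ have the form in Lemma 5. The action at a live slot selects $X_t$, nothing, or the value of $\xi_t$ for one set $R$. The rows have entropy bounded in terms of $w$, and their law does not depend on the actions of this step.

Since $\bar k=(g(\omega)-g(2\omega))/\omega$, every quantity we track is a linear combination of such entropies and of $|\tilde\Lambda|/m$. The total weight is $O_w(1/\gamma)$. Making the actions independent therefore changes its mean by $O_{w,d}(1/(\gamma\ell))$, which is less than $\theta\eta\omega$ for large $\ell$. *So in the next two lemmas we may assume that the actions of the current step are independent.* We write $p\oplus r=p+r-pr$.

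### 5.3 The Effect of One Step

**Lemma 8.** *In an opening step, with $r=\theta\eta$,*
$$\begin{aligned}
\mathbf E\tilde\Phi-\Phi&\ge r(\mathbf E\tilde N-\mathrm{negl}),\\
\mathbf E\tilde g(0)-g(0)&\ge r(\mathbf E\tilde D-w|\Lambda|/m-\mathrm{negl}),\\
\mathbf E\,\overline{\tilde g_0}-\overline{g_0}&\ge-r(w|\Lambda|/m+\mathrm{negl}).
\end{aligned}$$

**Proof.** We have $\mathbf E\tilde g(p)=g(p\oplus r)$ and $\mathbf E\tilde k(p)=(1-r)k(p\oplus r)$. Hence $\mathbf E\tilde k_*\ge(1-r)k(r)$. With (2), this gives
$$\mathbf E\tilde N\le\bar k-k(r)+\mathrm{negl},\qquad\mathbf E\tilde D\le w|\Lambda|/m-k(r).$$
The first two claims now follow from $g(0)-g(r)\le rk(r)$ and $g(p)-g(p\oplus r)\ge r(1-p)k(p)$. The third holds because removing a key loses at most $w$ of entropy. ∎

**Lemma 9.** *In a thinning step,*
$$\begin{aligned}
\mathbf E\tilde\Phi-\Phi&\ge-\eta(3\alpha N+\mathrm{negl}),\\
\mathbf E\tilde g(0)-g(0)&\ge-\eta\cdot\mathrm{negl},\\
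\mathbf E\,\overline{\tilde g_0}-\overline{g_0}&\ge\eta\big(\rho\ln(1/\rho)\,|\Lambda|/m-O(\mathrm{err})\big).
\end{aligned}$$

**Proof.** Let $\Delta_t$ be the function $\Delta$ of Lemma 7 for slot $t$ and context $C_t^P$.

*The second claim.* Let $a_t=X_t$ if $X_t\notin R_t$, and let $a_t$ be blank otherwise. It is a function of $X_t$ and also of $\xi_t$. Passing from $X_G$ to $a_G$ lowers the entropy of $(M,B,X_\Lambda)$ by at most
$$\sum_{t\in G}H(X_t\mid C_t^G,a_t).$$
Given $(M,B,X_\Lambda)$, the stand-ins are independent. So passing from $a_G$ to $\xi_G$ raises the entropy by at least
$$\sum_{t\in G}H(\xi_t\mid C_t^P,a_t).$$
Given $t\in G$, the sets $G\setminus\{t\}$ and $P\setminus\{t\}$ have the same law on $\Lambda$. Therefore
$$\mathbf E\tilde g(0)\ge g(0)+\frac\eta m\sum_{t\in\Lambda}\Delta_t(C_t^P),\tag{4}$$
and Lemma 7(b) gives the second claim.

*The first claim.* Let $S$ be a $p$-subset, with $p\in[\omega,2\omega]$, and put $V=(B,X_{\Lambda\setminus(G\cup S)})$. Then
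$$\mathbf E\tilde g(p)=g(p\oplus\eta)+H(\xi_G\mid M,V)/m.$$
For $t\in G$, the context $C'=C_t^{G\cup S\cup P}$ is a function of $(M,V)$ and also of $C_t^P$. Thus $H(\xi_t\mid M,V)\le H(X_t\mid C')+\Delta_t(C')$. With $\hat p=p\oplus\eta\oplus\eta$, Lemma 7(a) gives
$$\begin{aligned}
\mathbf E\tilde g(p)\le{}&g(p)-\eta(1-p)k(p)+\eta k(\hat p)+\frac\eta m\sum_{t\in\Lambda}\Delta_t(C_t^P)\\
&+3\alpha\eta\big(k(\hat p)-k(\eta)\big)+\eta\cdot\mathrm{negl}.
\end{aligned}$$
Average over $p$, use (2) and $k(\eta)\ge k_*$, and subtract from (4).

*The third claim.* With the same $S$ and $V$,
$$\mathbf E\tilde g_0(p)\ge g_0(p)-\eta k_0(p\oplus\eta)+H(\xi_G\mid V)/m.\tag{5}$$
We bound the last term from below. Error terms involving $\mathrm{err}$ are understood after averaging over $p$.

For $t\in G$, let $Y_t^\circ$ be independent stand-ins drawn from the common context $(M,V)=C_t^{G\cup S}$, and let $\xi_t^\circ$ be the resulting entries. By Fano's inequality, changing one entry with probability $a$ changes a joint entropy by $O(w\sqrt a)$. So by (3), replacing $\xi_G$ with $\xi_G^\circ$ costs $\eta m\,O(\mathrm{err})$. Also,
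$$H(\xi_G^\circ\mid V)\ge\sum_{t\in G}H(\xi_t^\circ\mid W_t),\qquad W_t=(V,X_{G\setminus t},Y^\circ_{G\setminus t}).$$

The other stand-ins are generated from $(M,V)$ and their own sets $R_{t'}$. Hence the law of $X_t$ given $(M,W_t)$ is its law given $C_t^{S\setminus G}$. In each term of the sum, use (3) again to replace $Y_t^\circ$ by a stand-in drawn from $(M,W_t)$. The set $R_t$ is independent of $(X_t,M,W_t)$, so Lemma 7(b) and (c) apply with $C'=W_t$. They give
$$\frac1mH(\xi_G\mid V)\ge\frac1m\,\mathbf E\sum_{t\in G}H(X_t\mid W_t)+\eta\Big(\rho\ln\frac1\rho\cdot\frac{|\Lambda|}m-O(\mathrm{err})\Big).\tag{6}$$

The set $S\setminus G$ is a $p^\circ$-subset, where $p^\circ=p(1-\eta)$. Subsample it to obtain an $\omega^2$-subset $T$. The mean of $H(X_t\mid W_t)$ is the same given $t\in G$ as given $t\in T$. Indeed, in both cases $V$ omits $X_t$, and all other slots are treated identically. Consequently,
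$$\begin{aligned}
\mathbf E\sum_{t\in G}H(X_t\mid W_t)
&=\frac\eta{\omega^2}\,\mathbf E\sum_{t\in T}H(X_t\mid V,X_G,Y_G^\circ)\\
&\ge\frac\eta{\omega^2}\big(H(X_T\mid V,X_G)-\eta mw\big)\\
&=\frac{\eta m}{\omega^2}\big(g_0(p^\circ-\omega^2)-g_0(p^\circ)-\eta w\big)\\
&\ge\eta m\big(k_0(p^\circ-\omega^2)-\omega w\big).
\end{aligned}$$
Substitute this into (6) and then (5), and average over $p$. By (2), the two $k_0$ terms cancel up to $\eta\cdot\mathrm{negl}$. ∎

### 5.4 Proof of Theorem 6

Let $N_j$, $D_j$, and $\mathrm{err}_j$ be the values between the two steps of round $j$. We sum Lemmas 8 and 9 over the rounds and take expectations over the environment. Note that $J\eta=O(1)$. The terms $r\,\mathbf E|\Lambda|/m$ of the opening steps sum to $\pi_o$, and the terms $\eta\,\mathbf E|\Lambda|/m$ of the thinning steps sum to $\pi$.

Since $0\le\Phi\le2\omega w$ and $\theta-3\alpha=\theta/2$, the first claims of the two lemmas give
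$$\sum_j\eta\,\mathbf EN_j\le\mathrm{negl}.$$
The value $g(0)$ starts at $w$, and its final mean is at most $C_0+\ln2+(1-\pi_o)w$. So the second claims give
$$\sum_j\eta\,\mathbf ED_j=O(1).$$
By Jensen's inequality,
$$\sum_j\eta\,\mathbf E\,\mathrm{err}_j=o(1).\tag{7}$$

The value $\overline{g_0}$ starts at $w-\mathrm{negl}$, and its final mean is at most $H(\xi\mid\Omega)/m$. The third claims and (7) now give (i).

For (ii) we use the actual schedule. Fix the environment before the thinning step of round $j$, and a live slot $t$. The action at $t$ has its prescribed distribution and is independent of the past and of $O$. By (3), we may replace $Y_t$ by a stand-in $Y_t'$ drawn from $C_t^O$. Averaged over the $m$ slots, this costs $\eta\,O(\mathrm{err}_j)$. Let $\mu$ and $\psi$ belong to this context.

Condition on $C_t^O$, on $O\setminus\{t\}$, on the whole schedule, and on the independent randomness used by $A_t$. This determines $A_t^*$. The reason is that when $t$ is an outlier, every deleted key either appears in $B$ or lies in a live slot outside $O\cup\{t\}$.

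Under this conditioning, $X_t$ and $Y_t'$ are independent, with laws $\mu$ and $\psi/\psi(\Sigma)$. If $X_t\in R_t$, then $A_t=A_t^*$. So when $t\in G$, the conditional probability that $X_t\in R_t$ and $Y_t'\notin A_t$ is
$$\mu(R_t)\frac{\psi(\Sigma\setminus A_t^*)}{\psi(\Sigma)}\ \le\ \rho\,\mu(\Sigma\setminus A_t^*)+\mu_H(\Sigma)+|\mu(R_t)-\psi(\Sigma)|.$$
Multiply by $\mathbf 1[t\in G]$, take expectations, and average over the slots. By Lemma 7(c) and (1), round $j$ contributes at most
$$\rho\Pr(t\text{ is thinned in round }j,\ X_t\notin A_t^*)+\eta\,O(\mathbf E\,\mathrm{err}_j).$$
A slot is thinned at most once, so summing over $j$ and using (7) proves (ii). ∎

## 6 Proof of the Lower Bound

We now prove Theorem 3. We measure $s$ and $\mathrm{KL}$ in nats. We may assume $s\le n\ln(1/\epsilon)$, as otherwise there is nothing to prove.

### 6.1 The Update Sequence

Choose a small constant $\lambda\le1/5$ such that $\epsilon'=\epsilon+2\lambda$ and $\phi'=\phi+\lambda$ satisfy $\epsilon'+\phi'<1$. Set
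$$\rho=\rho_0/2,\quad\theta=\lambda\rho,\quad L=\lceil\lambda^{-3}\rho^{-2}\rceil,\quad d=\lceil3/\beta\rceil,\quad C_0=L\ln(1/\epsilon).$$
Next choose a large constant alphabet $\Sigma$. Finally, let $m$ be the largest number of the form $\ell^{2d^2}$ with $(1+4\lambda)\rho Lm\le n$. For large $n$ we have $n\le(1+5\lambda)\rho Lm\le Lm$, and hence $s\le C_0m$.

The universe is $U=[L]\times[m]\times\Sigma$. For $b=1,\dots,L$, independently draw $X^b$, a schedule, and an outlier set $O^b$. Insert the keys $(b,t,X_t^b)$ in order of $t$. Then delete, in order of $t$, those with $X_t^b\notin R_t^b$ and $t\notin O^b$. During batch $b$ we supply the function
$$f_b=\{(b',t,x):b'<b,\ x\in R_t^{b'}\}\ \cup\ \big(\{b\}\times[m]\times\Sigma\big).$$
Let $\mathcal F$ consist of all functions of this form. Each takes $O(m^{2/d}\log m)\le n^\beta$ bits.

In each batch, the fraction of the region covered by the sets $R_t^b$ has mean at most $(1+\lambda)\rho$. So does the fraction of keys lying in these sets. By Chebyshev's inequality, with probability at least $1-\lambda$, both fractions average at most $(1+2\lambda)\rho$ over the batches, and there are at most $2\gamma Lm$ outlier slots.

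On this event, every $f_b$ has density at most $(1+2\lambda)\rho+1/L\le\rho_0$. Even with one extra outlier, it misses at most $2\gamma Lm+1\le n^{1-c}$ keys, and the number of keys never exceeds
$$(1+2\lambda)\rho Lm+m+2\gamma Lm+1\le n.$$
So the sequence is learnable, and it stays learnable if any one slot is made an outlier. On other sequences we let the filter act arbitrarily within its space.

Let $A$ be the final accepted set. For large $\Sigma$, the error guarantees give
$$\mathbf E\,|A|/|U|\le\epsilon+\lambda+n/|U|\le\epsilon',\qquad\Pr(X_t^b\notin A_{b,t}^*)\le\phi'.\tag{8}$$

### 6.2 Encoding the Stand-ins

Apply Theorem 6 to each batch, conditioned on the random tape and on all randomness of the earlier batches. Take $M$ to be the memory just after that batch's insertions. The later batches serve as the independent randomness.

Let $\xi$ now be the combined record, and let $\Omega$ consist of the tape and all $L$ environments. The chain rule and part (i) give
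$$\frac{H(\xi\mid\Omega)}{Lm}\ge(1-\pi_o)w+\pi\rho\ln\frac1\rho-o(1).\tag{9}$$

For an upper bound, the final memory and $\Omega$ determine $A$, so
$$H(\xi\mid\Omega)\le s+\sum_{b,t}H(\xi_t^b\mid A,\Omega).$$
Put $v_1=(1-\phi')/\epsilon'>1$ and $v_0=\phi'/(1-\epsilon')<1$. Let $v$ equal $v_1$ on $A$ and $v_0$ elsewhere. By (8), the expected average of $v$ over $U$ is at most $1$.

A slot that is neither opened nor thinned contributes at most $w$. For a thinned slot, use the weights
$$Q(0,x)=e^{-w}\mathbf 1[x\notin R_t^b],\qquad Q(1,y)=\rho e^{-w}v(b,t,y)$$
in Gibbs' inequality, which for unnormalized weights reads
$$H(\xi_t^b\mid A,\Omega)\le\mathbf E\Big[-\ln Q(\xi_t^b)+\sum Q-1\Big].$$

Choose $(b,t)$ uniformly, and let $\mathcal E$ be the event that this slot is thinned and $X_t^b\in R_t^b$. Then $\Pr(\mathcal E)=\pi\rho$. The terms $\sum Q-1$ contribute at most $\pi(1-\rho)+\rho-\pi=\rho(1-\pi)$ on average. Therefore
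$$\frac{H(\xi\mid\Omega)}{Lm}\le\frac s{Lm}+(1-\pi_o)w+\pi\rho\ln\frac1\rho-\mathbf E\big[\mathbf 1_{\mathcal E}\ln v(b,t,Y_t^b)\big]+\rho(1-\pi).\tag{10}$$

By part (ii) of Theorem 6 and (8),
$$\mathbf E\big[\mathbf 1_{\mathcal E}\ln v(b,t,Y_t^b)\big]\ge\pi\rho\ln v_1-(\rho\phi'+o(1))\ln(v_1/v_0).$$
Now compare (9) and (10), and use $1-\pi\le2\theta\le\lambda$:
$$\begin{aligned}
\frac s{\rho Lm}&\ge(1-\phi')\ln v_1+\phi'\ln v_0-(1-\pi)(1+\ln v_1)-o(1)\\
&\ge\mathrm{KL}(1-\phi'\,\|\,\epsilon')-\lambda\big(1+\ln(1/\epsilon)\big)-o(1).
\end{aligned}$$
Finally, $\rho Lm\ge n/(1+5\lambda)$. Taking $\lambda$ small, then $\Sigma$ large, and then $n$ large proves Theorem 3. ∎

## 7 Conclusion

For standard filters, deletions cost a constant number of bits per key. For learned filters they can cost essentially the entire saving, even when a small and accurate function is always available. A learned filter that guarantees such a saving under arbitrary deletions therefore needs a further resource or assumption. Examples are access to the keys, a function that stays fixed, or a restriction on the order of deletions as in Theorem 4.

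Our lower bound is a worst-case statement for constant $\epsilon$. It matches the space of fingerprint filters up to a constant number of bits per key, and we have not determined that constant. We also do not know whether the bound holds for functions of polylogarithmic size, or for particular classes such as halfspaces.
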